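\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf A sharp waterbed inequality for hybrid integrator-gain\\ control of an undamped mode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much damping hybrid integrator-gain systems (HIGS) can give to the simplest resonant negative imaginary plant, an undamped mode of unknown frequency $\omega$. We allow any feedforward HIGS network with nonnegative weights and a fixed DC loop gain $k\in(0,1)$. We prove that the exact closed-loop logarithmic decrement per half cycle satisfies $\int_0^\infty\delta(\omega)\,d\omega/\omega\le\ln\frac1{1-k}$, and that this bound is sharp. We then consider the best exponential decay rate, relative to $\omega$, that can be guaranteed on a frequency band of ratio $R\to\infty$. It has order $R^{-2/(3N)}$ for a fixed number $N$ of elements, and is asymptotic to $2(1-\sqrt{1-k})/(\pi\ln R)$ for networks of unrestricted size. For linear time-invariant controllers of any order with the same DC gain, it has order $R^{-1/2}$ up to a logarithmic factor. By this measure and on wide bands, one HIGS is worse than a first-order lag, whereas two HIGS are better than all of these linear controllers.
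\end{abstract}

\section{INTRODUCTION}

A hybrid integrator-gain system (HIGS) is an integrator that turns into a static gain whenever its output would leave a sector \cite{Deenen2017,Deenen2021}. Its describing function lags by at most about $38$ degrees, so it is not bound by Bode's relation between gain and phase \cite{Bode}. HIGS can also remove an overshoot limitation that holds for linear controllers \cite{Eijnden}.

Negative imaginary (NI) systems \cite{Lanzon,Xiong} model flexible structures whose position sensors and force actuators are collocated. Shi, Nikooienejad, Petersen and Moheimani \cite{Shi2022} showed that a HIGS is a nonlinear NI system, and that every strictly proper single-input single-output linear NI plant is asymptotically stabilized by some HIGS in positive feedback. Their design keeps the DC loop gain below one. They proposed cascades of HIGS as a topic for further study. Stability theorems have since been obtained for multi-channel HIGS and cascades of two HIGS \cite{Shi2023}, for HIGS-based integral resonant controllers \cite{ShiIRC}, and for digital implementations \cite{ShiDT,Shi2026}. In this line of work, damping is assessed by describing functions, simulations and experiments. To our knowledge, the best damping that such controllers can achieve has not been determined.

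For linear controllers, questions of this kind are answered by integral constraints, which show that an improvement at one frequency is paid for at another. This is known as the waterbed effect. Extensions to nonlinear plants have been obtained through cheap control \cite{Seron}, but they do not address a prescribed hybrid controller structure. A sector bound does not create a waterbed effect either. The ideal switched-stiffness law \cite{Onoda,Clark}, which softens a spring at each displacement peak, obeys the same sector bound as a HIGS and produces the same decrement at every frequency.

In this paper, we show that HIGS nevertheless obey an integral constraint of their own. The plant is an undamped mode with frequency $\omega$ and fixed DC gain. The controller is any feedforward HIGS network with nonnegative weights and DC loop gain $k\in(0,1)$. This class contains the controller of \cite{Shi2022}, cascades of any length and parallel banks. If the amplitude is multiplied by $\exp(-\delta(\omega))$ in each half cycle, then
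\[
\int_0^\infty\delta(\omega)\frac{d\omega}{\omega}\le\ln\frac1{1-k},
\]
and the right side cannot be reduced (Theorems \ref{thm:waterbed} and \ref{thm:sharp}). No describing function approximation is involved. The main step is a comparison of the nonlinear closed loops at two frequencies, after a change of time variable that depends on the trajectory.

We also find the best decay rate, relative to $\omega$, that one controller can guarantee on a band of ratio $R$. For fixed $k$ and $N$, and $R\to\infty$, the results are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Controllers with DC loop gain $k$ & Best guaranteed rate & Result\\
\hline
Networks of $N$ HIGS & $\Theta(R^{-2/(3N)})$ & Theorem \ref{thm:N}\\
Networks of any size & $(1+o(1))\,2(1-\sqrt{1-k})/(\pi\ln R)$ & Theorem \ref{thm:limit}\\
Linear time-invariant (LTI), any order & between orders $R^{-1/2}$ and $R^{-1/2}\ln R$ & Theorem \ref{thm:lin}\\
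\hline
\end{tabular}
\end{center}
The upper bounds also limit the worst-case performance over any class of NI plants that contains these modes.

Section \ref{sec:pre} defines the networks and the performance measures. Section \ref{sec:main} proves the waterbed inequality and the rates above. Section \ref{sec:example} evaluates the bounds for a nanopositioner model, and Section \ref{sec:conclusion} closes with open questions.

{\bf Notation}: A dot denotes a time derivative, and a.e.\ means almost everywhere. $\Re[\cdot]$ and $\Im[\cdot]$ are the real and imaginary parts. Throughout, $k\in(0,1)$ is fixed and
\[
\Lambda=\ln\frac1{1-k}.
\]
The positive constants $C,C_1,C_2$ depend only on $k$. Asymptotic estimates are uniform in the controller and in the plant frequency.

\section{PRELIMINARIES}\label{sec:pre}

\subsection{Networks of Hybrid Integrator-Gain Systems}

A HIGS with input $e$, state and output $x$, and parameters $\omega_h,k_h>0$ is given by \cite{Deenen2017}
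\begin{equation}\label{eq:HIGS}
\mathcal H:\begin{cases}
\dot x=\omega_he,&(e,x,\dot e)\in\mathcal F\setminus\mathcal F_2,\\
x=k_he,&(e,x,\dot e)\in\mathcal F_2,
\end{cases}
\end{equation}
where $\mathcal F=\{k_hex\ge x^2\}$ and $\mathcal F_2=\{x=k_he,\ \omega_he^2>k_he\dot e\}$. Solutions are locally absolutely continuous. They satisfy the sector constraint at all times and \eqref{eq:HIGS} a.e.

\begin{definition}\label{def:network}
A \emph{HIGS network} with input $x_0=y$ and output $u$ consists of $N$ elements of the form \eqref{eq:HIGS}, with inputs $e_i$ and outputs $x_i$, connected by
\[
e_i=\sum_{l=0}^{i-1}b_{il}x_l,\qquad u=\sum_{i=1}^Nc_ix_i.
\]
All weights are nonnegative, and each sum has a positive weight. The \emph{DC gain} is the value of $u/y$ when each element is replaced by its gain $k_{h,i}$. The network is a \emph{parallel bank} if $e_i=y$ for all $i$. It is a \emph{cascade} if $e_i=x_{i-1}$ for all $i$ and $u=c_Nx_N$.
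\end{definition}

Multiplying the internal signals by positive constants, we may assume that $k_{h,i}=1$ and $\sum_lb_{il}=1$ for each $i$. The integrator frequency of element $i$ is then the ratio $a_i=\omega_{h,i}/k_{h,i}$ of its original parameters. We call $a_i$ its \emph{corner frequency}. The following lemma is Skorokhod's reflection formula \cite{Skorokhod}, written for a HIGS.

\begin{lemma}\label{lem:min}
Let $k_h=1$ and $\omega_h=a$. Let $e\ge0$ be absolutely continuous with $e(0)=0$. Then \eqref{eq:HIGS} has the unique solution
\begin{equation}\label{eq:min}
x(t)=\min_{0\le s\le t}\Big\{e(s)+a\int_s^te(\tau)\,d\tau\Big\}.
\end{equation}
It satisfies $0\le x\le e$, and $\dot x\le ae$ a.e., with equality where $x<e$.
\end{lemma}

\begin{proof}
The sector constraint reads $0\le x\le e$. We have $\dot x=\dot e$ a.e.\ on $\{x=e\}$, and $\dot e=0$ a.e.\ on $\{e=0\}$. Hence \eqref{eq:HIGS} is equivalent to the conditions in the last sentence of the lemma. Integrating $\dot x\le ae$ bounds $x(t)$ by each term in \eqref{eq:min}, with equality at the last $s\le t$ for which $x(s)=e(s)$. Conversely, \eqref{eq:min} is the sum of $a\int_0^te$ and the running minimum of $e(s)-a\int_0^se$. This minimum is absolutely continuous, nonincreasing, and locally constant where $x<e$. Thus \eqref{eq:min} satisfies the conditions.
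\end{proof}

\subsection{Undamped Negative Imaginary Systems and Decay Rates}

Consider the plants
\begin{equation}\label{eq:plant}
G_\omega(s)=\frac{g\omega^2}{s^2+\omega^2},\qquad\omega>0,
\end{equation}
with fixed $g>0$. They are NI in the sense of \cite{Xiong,Shi2022}, since their frequency responses are real and $\lim_{s\to j\omega}(s-j\omega)jG_\omega(s)=g\omega/2>0$. We connect \eqref{eq:plant} in positive feedback with a HIGS network of DC gain $k/g$. After normalizing the output weights, the loop becomes
\begin{equation}\label{eq:loop}
\ddot y+\omega^2\Big(y-k\sum_{i=1}^Nc_ix_i\Big)=0,\qquad\sum_{i=1}^Nc_i=1.
\end{equation}
The sector constraints place every $x_i$ between $0$ and $y$. Therefore $\ddot y+\omega^2\kappa(t)y=0$ for a measurable function $\kappa$ with values in $[1-k,1]$, which we call the \emph{stiffness}.

Let $y(0)=0$ and $\dot y(0)=1$. The map \eqref{eq:min} is causal and is Lipschitz in the supremum norm on bounded time intervals. Picard iteration thus gives a unique solution up to the first positive zero $T=T(\omega)$ of $y$. By Sturm comparison,
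\begin{equation}\label{eq:Sturm}
\pi\le\omega T\le\frac{\pi}{\sqrt{1-k}}.
\end{equation}
On $[0,T]$ the function $y$ is concave, and $\dot y(T)<0$. By Gronwall's inequality, $y$, $\dot y$ and $T$ depend continuously on $\omega$ and the $a_i$.

\begin{definition}
The \emph{decrement} and the \emph{decay rate} of the loop are
\[
\delta(\omega)=-\ln|\dot y(T)|,\qquad\sigma(\omega)=\delta(\omega)/T(\omega).
\]
\end{definition}

These quantities describe all solutions. Indeed, Sturm comparison shows that every nonzero solution reaches a simple zero of $y$, where all $x_i$ vanish. The loop is invariant under multiplication of all signals by a real constant. From that time on, the solution therefore repeats the half cycle above, multiplied by $-\exp(-\delta)$ at each repetition. Thus $\sigma(\omega)$ is the exact exponential decay rate of every nonzero solution.

By a change of time scale, a band of ratio $R>1$ may be taken to be $[1,R]$.

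\begin{definition}\label{def:alpha}
The \emph{guaranteed rate} of a controller is $\alpha=\min_{1\le\omega\le R}\sigma(\omega)/\omega$. Its supremum over HIGS networks with DC loop gain $k$ and at most $N$ elements is $\alpha_N(R)$, and $\alpha_\infty(R)=\sup_N\alpha_N(R)$. Its supremum over proper real-rational controllers $K(s)$ with $gK(0)=k$ is $\alpha_{\rm lin}(R)$. In the last case, $-\sigma(\omega)$ is the largest real part of a closed-loop pole.
\end{definition}

The linear controllers in this definition need not be stable or NI.

\section{MAIN RESULTS}\label{sec:main}

We first express $\delta$ and $T$ through the phases at which the stiffness falls. We then show that these phases must move when $\omega$ changes, and derive the limits on performance.

\subsection{Dynamics of a Half Cycle}

For $0<t<T$, define
\[
E=\int_0^ty\,d\tau,\qquad z=\frac Ey,\qquad r=\frac{\dot y}y,\qquad p_i=\frac{e_i}y,\qquad q_i=\frac{x_i}y,\qquad h=\frac2{E^2}\int_0^t\kappa Ey\,d\tau.
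\]
Then $0\le q_i\le p_i\le1$ and $\kappa=1-k\sum_ic_iq_i$. The quantity $h$ is the average of the past values of $\kappa$ with respect to $d(E^2)$. Also, $r$ is decreasing, because $\dot r=-r^2-\omega^2\kappa$.

\begin{lemma}\label{lem:half}
We have
\begin{equation}\label{eq:rz}
2r=\frac1z-\omega^2hz,\qquad\dot z=\frac{1+\omega^2hz^2}2,
\end{equation}
and $t\mapsto z$ is a $C^1$ diffeomorphism from $(0,T)$ onto $(0,\infty)$. Each $q_i$ is nondecreasing, satisfies $q_i\le a_ip_iz$, and equals one near $T$. Consequently, $\kappa$ falls monotonically from $1$ to $1-k$, and $\kappa\le h\le1$.
\end{lemma}

\begin{proof}
The derivative of $y^2-2E\dot y$ is $2\omega^2\kappa Ey$. Hence $y^2-2E\dot y=\omega^2hE^2$. Together with $\dot z=1-zr$, this gives \eqref{eq:rz}. Moreover, $z\to0$ as $t\to0$ and $z\to\infty$ as $t\to T$.

We treat the $q_i$ by induction. As a convex combination of $1,q_1,\dots,q_{i-1}$, the function $p_i$ is nondecreasing and equals one near $T$. Taking $s=0$ in \eqref{eq:min} gives $x_i\le a_i\int_0^tp_iy\le a_ip_iE$, so $q_i\le a_ip_iz$. We have $\dot q_i=\dot p_i\ge0$ a.e.\ on $\{q_i=p_i\}$. On $\{q_i<p_i\}$, \eqref{eq:rz} gives
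\[
\dot q_i=a_ip_i-rq_i\ge a_ip_i-\frac{q_i}{2z}\ge0.
\]
Finally, choose $t_1<T$ such that $e_i=y$ and $\dot y<0$ on $[t_1,T]$. For $t$ near $T$, we have $a_i\int_{t_1}^ty\ge y(t)$. The minimum in \eqref{eq:min} is then attained at $s=t$, so $q_i(t)=1$.
\end{proof}

We will often use $z$ as the independent variable and denote $d/dz$ by a prime. In a parallel bank, $q_i\le a_iz$ shows that element $i$ integrates until $a_iz=1$, and monotonicity gives $q_i=1$ afterwards. For parallel banks, therefore,
\begin{equation}\label{eq:bank}
\kappa(z)=1-k\sum_ic_i\min\{1,a_iz\}.
\end{equation}
For other networks, the function $\kappa(z)$ generally depends on $\omega$.

We use the classical Pr\"ufer phase $\theta\in(0,\pi)$ and a rescaled version $\psi$ of it:
\[
\cot\theta=\frac r{\omega\sqrt\kappa},\qquad\psi=\frac{\tan(\theta/2)}{\omega\sqrt\kappa}.
\]
The half-angle formula and \eqref{eq:rz} give
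\begin{equation}\label{eq:psi}
\frac1\psi-\omega^2\kappa\psi=2r=\frac1z-\omega^2hz.
\end{equation}
The left side is decreasing in $\psi$, so $h\ge\kappa$ implies $\psi\ge z$. It follows that $\omega^2(hz-\kappa\psi)=1/z-1/\psi\ge0$. Hence
\begin{equation}\label{eq:psibounds}
z\le\psi\le hz/\kappa.
\end{equation}
For a \emph{level} $v\in(1-k,1)$, let $\theta_v(\omega)$ be the phase at the first time that $\kappa=v$.

\begin{lemma}\label{lem:formulas}
Let $P(\theta)=(\pi-\theta+\sin\theta\cos\theta)/\pi$, which decreases from $1$ to $0$ on $[0,\pi]$. Then
\begin{equation}\label{eq:formulas}
\delta=\frac12\int_{1-k}^1\sin^2\theta_v\,\frac{dv}v,\qquad
\frac{\omega T}\pi=1+\int_{1-k}^1P(\theta_v)\,\frac{dv}{2v^{3/2}}.
\end{equation}
In addition, $\sin\theta(t)\le\omega t$.
\end{lemma}

\begin{proof}
Let $\Omega=\omega\sqrt\kappa$ and $W=\dot y^2+\Omega^2y^2$. Then $\sin^2\theta=\Omega^2y^2/W$, $\dot W=\omega^2y^2\dot\kappa$ and $\dot\theta=\Omega+(\dot\Omega/\Omega)\sin\theta\cos\theta$. Therefore, a.e.,
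\[
\frac d{dt}\ln W=\sin^2\theta\,\frac d{dt}\ln\kappa,\qquad
\frac d{dt}\Big(t+\frac{\pi-\theta}\Omega\Big)=\pi P(\theta)\frac d{dt}\frac1\Omega.
\]
Over the half cycle, $W$ goes from $1$ to $\exp(-2\delta)$, and $t+(\pi-\theta)/\Omega$ goes from $\pi/\omega$ to $T$. Integrating with the monotone substitution $v=\kappa(t)$ gives \eqref{eq:formulas}. The first identity also gives $W\ge\kappa$. Hence $\sin\theta\le\omega y\le\omega t$.
\end{proof}

\subsection{The Waterbed Inequality}

By \eqref{eq:formulas}, a level contributes most to the damping when it is crossed at the peak of $y$, where $\theta=\pi/2$. The next lemma shows that no network can keep a crossing near the peak as $\omega$ varies.

\begin{lemma}\label{lem:compare}
For every HIGS network and every level $v$, the function $\omega\mapsto\omega^{-1}\tan(\theta_v(\omega)/2)$ is nondecreasing.
\end{lemma}

\begin{proof}
Regard all quantities as functions of $z$, and put
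\[
\xi_i=\frac{x_i}E=\frac{q_i}z,\qquad\lambda=\frac{E'}E=\frac2{z(1+\omega^2hz^2)}.
\]
Lemmas \ref{lem:min} and \ref{lem:half} give $0\le\xi_i\le\min\{a_ip_i,p_i/z\}$ and, a.e.,
\begin{equation}\label{eq:zdyn}
h'=-2\lambda(h-\kappa),\qquad\xi_i'\le\lambda(a_ip_i-\xi_i).
\end{equation}
The second relation is an equality where $\xi_i<p_i/z$.

Let $\bar\omega>\omega$, and mark the quantities belonging to $\bar\omega$ with a bar. Both $h$ and $\bar h$ tend to one as $z\to0$. Hence there is a largest interval $(0,z_*)$, with $0<z_*\le\infty$, on which $\bar\omega^2\bar h>\omega^2h$. On this interval, $\bar\lambda\le\lambda$.

We show by induction that $\bar q_i\le q_i$ on $(0,z_*)$. The inequalities for the earlier elements give $\bar p_i\le p_i$. Let $\Delta=\bar\xi_i-\xi_i$. Where $\Delta>0$, we have $\xi_i<\bar\xi_i\le p_i/z$, so equality holds for $\xi_i$ in \eqref{eq:zdyn}. Since $a_i\bar p_i-\bar\xi_i\ge0$, we obtain, a.e.\ on this set,
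\[
\Delta'\le\bar\lambda(a_i\bar p_i-\bar\xi_i)-\lambda(a_ip_i-\xi_i)\le-\lambda\Delta.
\]
Thus $E\max\{\Delta,0\}$ is nonincreasing. It tends to zero as $z\to0$, because $|\Delta|\le a_i$. Hence $\Delta\le0$, which completes the induction.

It follows that $\bar\kappa\ge\kappa$ on $(0,z_*)$. Using $\bar h\ge\bar\kappa$, we also have
\[
(h-\bar h)'=-2\lambda(h-\kappa)+2\bar\lambda(\bar h-\bar\kappa)\le-2\lambda(h-\bar h).
\]
So $E^2(h-\bar h)$ is nonincreasing from zero, and $\bar h\ge h$ on $(0,z_*)$. If $z_*$ were finite, this would give $\bar\omega^2\bar h>\omega^2h$ at $z_*$, contradicting maximality. Therefore $\bar\kappa\ge\kappa$ and $\bar h\ge h$ on $(0,\infty)$.

Now let $z$ and $\bar z$ be the first points at which $\kappa$ and $\bar\kappa$, respectively, equal $v$. Then $\bar z\ge z$. Write $h=h(z)$, $\psi=\psi(z)$ and $\bar\psi=\bar\psi(\bar z)$. Since $\bar r$ is decreasing, \eqref{eq:psi} gives
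\begin{align*}
\frac1{\bar\psi}-\bar\omega^2v\bar\psi=2\bar r(\bar z)\le2\bar r(z)
&\le\frac1z-\bar\omega^2hz\\
&=\frac1\psi-\omega^2v\psi-(\bar\omega^2-\omega^2)hz
\le\frac1\psi-\bar\omega^2v\psi.
\end{align*}
The last step uses $hz\ge v\psi$ from \eqref{eq:psibounds}. Hence $\bar\psi\ge\psi$, which is the assertion.
\end{proof}

\begin{theorem}\label{thm:waterbed}
Consider the plants \eqref{eq:plant} and a HIGS network as in Definition \ref{def:network} with DC loop gain $k\in(0,1)$. There is a nondecreasing function $v\mapsto\beta_v\in(0,\infty)$ such that, for all $\omega>0$,
\begin{equation}\label{eq:envelope}
0<\delta(\omega)\le\int_{1-k}^1\frac{2\omega^2\beta_v^2}{(\omega^2+\beta_v^2)^2}\,\frac{dv}v.
\end{equation}
In particular,
\begin{equation}\label{eq:waterbed}
\int_0^\infty\delta(\omega)\frac{d\omega}\omega\le\Lambda\qquad\text{and}\qquad\sup_{\omega>0}\delta(\omega)\le\frac\Lambda2.
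\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:compare}, $\tan(\theta_v(\omega)/2)$ is strictly increasing in $\omega$, with limits $0$ and $\infty$. Let $\beta_v=\sup\{\omega:\theta_v(\omega)<\pi/2\}$. The condition $\theta_v<\pi/2$ means that level $v$ is reached before the peak of $y$. Higher levels are reached earlier, so $\beta_v$ is nondecreasing in $v$. Applying Lemma \ref{lem:compare} to $\omega$ and to frequencies tending to $\beta_v$ from the same side, we get
\begin{equation}\label{eq:tan}
\tan\frac{\theta_v(\omega)}2\le\frac\omega{\beta_v}\quad(\omega<\beta_v),\qquad
\tan\frac{\theta_v(\omega)}2\ge\frac\omega{\beta_v}\quad(\omega>\beta_v).
\end{equation}
In both cases $\sin\theta_v(\omega)\le2\omega\beta_v/(\omega^2+\beta_v^2)$, and this is trivial at $\omega=\beta_v$. Substitution in \eqref{eq:formulas} proves \eqref{eq:envelope}. The kernel in \eqref{eq:envelope} is at most $1/2$, and
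\begin{equation}\label{eq:tail}
\int_{\omega_0}^\infty\frac{2\omega^2\beta^2}{(\omega^2+\beta^2)^2}\frac{d\omega}\omega=\frac{\beta^2}{\omega_0^2+\beta^2}.
\end{equation}
Taking $\omega_0=0$ and using Tonelli's theorem gives \eqref{eq:waterbed}.
\end{proof}

The value $\Lambda/2$ is the familiar decrement of ideal switching between the stiffnesses $1$ and $1-k$ (cf.\ \cite{Onoda,Clark}). That law attains it at all frequencies at once, so its integral in \eqref{eq:waterbed} is infinite.

\subsection{Networks with a Given Number of Elements}

We next show that, far from its corner frequencies, a network acts almost as a static gain. For $A>0$, replace each element with $a_i\ge A$ by a unit gain, and each other element by zero. Let $p_i^A$ and $q_i^A$ be the resulting constant values of $p_i$ and $q_i$.

\begin{lemma}\label{lem:static}
Let $a$ be the largest corner frequency below $A$, with $a=0$ if there is none. Then $q_i\le q_i^A+az$ on $(0,T)$, and $q_i\ge q_i^A$ for $(2i+1)/A\le t<T$.
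\end{lemma}

\begin{proof}
We use induction on $i$ and consider two cases.

\textit{\textbf{Case 1.}} Suppose that $a_i<A$. Then $q_i^A=0$, and $0\le q_i\le az$ by Lemma \ref{lem:half}.

\textit{\textbf{Case 2.}} Suppose that $a_i\ge A$. Then $q_i^A=p_i^A$, and the induction hypothesis gives $q_i\le p_i\le p_i^A+az$. It also gives $e_i\ge p_i^Ay$ from the time $t_0=(2i-1)/A$ onwards. Let $t_0+2/A\le t<T$. By concavity, $\dot y(\tau)\le y(\tau)/\tau\le Ay(\tau)$ for $\tau\ge t_0$. Hence each term of \eqref{eq:min} with $s\ge t_0$ is at least
\[
p_i^A\Big(y(s)+A\int_s^ty\Big)\ge p_i^Ay(t).
\]
Again by concavity, each term with $s<t_0$ is at least $p_i^AA\int_{t_0}^ty\ge p_i^AA(t-t_0)y(t)/2\ge p_i^Ay(t)$.
\end{proof}

\begin{theorem}\label{thm:N}
For the plants \eqref{eq:plant}, every $N\ge1$ and every $R>1$,
\[
C_1N^{-1}R^{-2/(3N)}\le\alpha_N(R)\le C_2N^{2/3}R^{-2/(3N)}.
\]
The lower bound holds for the parallel bank with $c_i=1/N$ and $a_i=R^{(i-2/3)/N}$.
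\end{theorem}

\begin{proof}
We begin with the upper bound. Fix $\omega$. Let $A$ be the smallest corner frequency that is at least $\omega$, and let $a$ be as in Lemma \ref{lem:static}. If there is no such corner frequency, put $A=\infty$ and $q_i^A=0$. Let $v_0=1-k\sum_ic_iq_i^A$.

By Lemma \ref{lem:static}, a level $v>v_0$ is reached by time $3N/A$. Lemma \ref{lem:formulas} then gives $\sin\theta_v\le3N\omega/A$. Levels $v<v_0$ exist only if $a>0$, and they are reached at points $z\ge(v_0-v)/(ka)$. For these levels, \eqref{eq:psibounds} gives
\[
\sin^2\theta_v\le\frac4{1+\tan^2(\theta_v/2)}\le\frac4{1+(1-k)\omega^2(v_0-v)^2/(ka)^2}.
\]
Integrating in \eqref{eq:formulas}, we obtain
\begin{equation}\label{eq:gap}
\delta(\omega)\le C\Big(\frac{N^2\omega^2}{A^2}+\frac a\omega\Big),
\end{equation}
where we may take $C\ge\Lambda$. If the guaranteed rate is $\alpha$, then $\delta\ge\pi\alpha$ on $[1,R]$ by \eqref{eq:Sturm}. Put $\epsilon=\pi\alpha/(2C)$, which is less than one by \eqref{eq:waterbed}. At each $\omega\in[1,R]$, one of the two terms in parentheses in \eqref{eq:gap} is at least $\epsilon$. The intervals $[a_i\sqrt\epsilon/N,\,a_i/\epsilon]$ therefore cover $[1,R]$. Comparing logarithmic lengths gives $R\le(N\epsilon^{-3/2})^N$, which is the upper bound.

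For the stated bank, \eqref{eq:bank} gives $-\kappa'/\kappa\ge ka_i/N$ for a.e.\ $z<1/a_i$. By \eqref{eq:psibounds}, $\tan(\theta/2)$ lies between $\sqrt{1-k}\,\omega z$ and $\omega z/\sqrt{1-k}$. Hence $\sin\theta\ge\sqrt{1-k}\,\omega z$ when $\omega z\le1$. Integrating over $0<z<\min\{1/a_i,1/\omega\}$ in \eqref{eq:formulas}, we find
\[
\delta(\omega)\ge\frac{k(1-k)}{6N}\min\Big\{\frac{\omega^2}{a_i^2},\frac{a_i}\omega\Big\}.
\]
For $R^{(i-1)/N}\le\omega\le R^{i/N}$, the minimum is at least $R^{-2/(3N)}$. The lower bound now follows from \eqref{eq:Sturm}.
\end{proof}

\subsection{Sharpness and Networks of Unrestricted Size}

The following construction spreads the available damping over a wide band in a prescribed way.

\begin{lemma}\label{lem:slow}
Let $\Phi\in C^2[0,1]$ be convex, with $\Phi'<0$, $\Phi(0)=1$ and $\Phi(1)=1-k$. For each large $R$ there are a parallel bank with DC loop gain $k$ and numbers $\zeta_\omega\in[0,1]$ such that, uniformly for $\omega\in[1,R]$ as $R\to\infty$,
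\begin{equation}\label{eq:slow}
\delta(\omega)\ge\frac{1-o(1)}{\ln R}\,\frac{|\Phi'(\zeta_\omega)|}{\Phi(\zeta_\omega)},\qquad
\omega T(\omega)\le\frac{\pi+o(1)}{\sqrt{\Phi(\zeta_\omega)}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell=\ln R$, and define
\[
\zeta(z)=\frac{\ln(1+R\ell z)}{\ln(1+R\ell^2)}\quad(0\le z\le\ell),\qquad\zeta_\omega=\zeta(1/\omega).
\]
The function $\kappa_0=\Phi\circ\zeta$ is convex and has a negative derivative. Let $\kappa$ be a piecewise linear interpolant of $\kappa_0$, on a grid so fine that $\kappa/\kappa_0$ and $\kappa'/\kappa_0'$ are within $1/\ell$ of one. Put $\kappa=1-k$ for $z\ge\ell$. This function is convex, piecewise linear and nonincreasing. It therefore has the form \eqref{eq:bank}, with the $1/a_i$ at the positive grid points, and so defines a bank. Note that $z\kappa'(z)=O(1/\ell)$ a.e.

Fix $L>1$ and let $J=[1/(L\omega),L/\omega]$. For large $R$, every $z\in J$ satisfies $z<\ell$ and $R\ell z\ge\ell/L$. Hence, uniformly on $J$,
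\begin{equation}\label{eq:window}
\kappa=\Phi(\zeta_\omega)+o(1),\qquad-z\kappa'=(1+o(1))|\Phi'(\zeta_\omega)|/\ell.
\end{equation}
For $z\le L/\omega$, \eqref{eq:rz} gives $E'/E\ge2/((1+L^2)z)$. Splitting the average $h(z)$ at $z/\ell$, we obtain, for $z\in J$,
\[
h(z)\le\kappa(z/\ell)+\frac{E(z/\ell)^2}{E(z)^2}\le\kappa(z)+O\Big(\frac{\ln\ell}\ell\Big)+\ell^{-4/(1+L^2)}.
\]
Thus $h/\kappa\to1$ on $J$. With $\nu=\sqrt{\Phi(\zeta_\omega)}$, \eqref{eq:psibounds} gives $\tan(\theta/2)=(1+o(1))\nu\omega z$ there. By \eqref{eq:formulas} and \eqref{eq:window},
\[
\delta(\omega)\ge\frac{1-o(1)}\ell\,\frac{|\Phi'(\zeta_\omega)|}{\Phi(\zeta_\omega)}\int_{\nu/L}^{\nu L}\frac{2\tau\,d\tau}{(1+\tau^2)^2}.
\]
The integral tends to one as $L\to\infty$, uniformly for $\nu\in[\sqrt{1-k},1]$.

Levels $v<\kappa(L/\omega)$ are reached at $z>L/\omega$, where $\tan(\theta/2)\ge L\sqrt{1-k}$. Using $P\le1$ for the other levels, \eqref{eq:formulas} gives
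\[
\frac{\omega T}\pi\le\frac1{\sqrt{\kappa(L/\omega)}}+\frac{P\big(2\arctan(L\sqrt{1-k})\big)}{\sqrt{1-k}}.
\]
The last term tends to zero as $L\to\infty$. The bank does not depend on $L$, so letting first $R\to\infty$ and then $L\to\infty$ proves \eqref{eq:slow}.
\end{proof}

\begin{theorem}\label{thm:sharp}
Both bounds in \eqref{eq:waterbed} are sharp for every $k\in(0,1)$. The supremum of the integral over parallel banks is $\Lambda$. At any fixed $\omega$, the supremum of $\delta(\omega)$ over cascades is $\Lambda/2$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:slow} with $\Phi(\zeta)=\exp(-\Lambda\zeta)$ gives $\delta\ge(1-o(1))\Lambda/\ln R$ on $[1,R]$. This proves the statement on banks.

For cascades, scale time so that $\omega=1$, and take $N$ elements with a common corner frequency $a$. Let $t_p$ be the time at which $y$ peaks. It depends continuously on $a$, because $\ddot y(t_p)<0$. Since $r(t_p)=0$ and $|\dot r|\le1+r^2$, we have
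\begin{equation}\label{eq:peak}
|r(t)|\le\tan|t-t_p|\qquad(|t-t_p|<\pi/2).
\end{equation}
In particular, $\pi/2\le t_p\le T-\pi/2$, as $r$ is unbounded at both ends of $(0,T)$. Lemma \ref{lem:static} therefore gives $q_N(t_p)=1$ for large $a$. On the other hand, iterating $x_i\le a\int_0^tx_{i-1}$ gives $q_N(t_p)\le(at_p)^N/N!$. By continuity, we can choose $a$ such that $q_N(t_p)=1/2$. The last bound and \eqref{eq:Sturm} show that this $a$ tends to infinity with $N$.

At a time when $q_N<1$, let $l$ be the last index with $x_l<x_{l-1}$. Then $x_N=x_l$, so at almost every such time $\dot x_N=\dot x_l=ax_{l-1}\ge ax_N$. Hence $\dot q_N\ge(a-r)q_N$ a.e.\ on $\{q_N<1\}$. For each fixed $\epsilon\in(0,\pi/2)$, it follows that $q_N(t_p-\epsilon)\to0$ and $q_N(t_p+\epsilon)\to1$ as $N\to\infty$. Each level is thus eventually crossed within time $\epsilon$ of $t_p$. By \eqref{eq:peak}, $\theta_v\to\pi/2$ for every $v$. Dominated convergence in \eqref{eq:formulas} gives $\delta\to\Lambda/2$.
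\end{proof}

Theorem \ref{thm:waterbed} and \eqref{eq:Sturm} imply $\alpha_\infty(R)\le\Lambda/(\pi\ln R)$. The true constant is smaller. Elements that damp high frequencies act as static positive feedback at low frequencies, and so lengthen the period there.

\begin{theorem}\label{thm:limit}
For the plants \eqref{eq:plant} and every $k\in(0,1)$,
\[
\lim_{R\to\infty}\alpha_\infty(R)\ln R=\frac2\pi\big(1-\sqrt{1-k}\big).
\]
The same limit is obtained using parallel banks alone.
\end{theorem}

\begin{proof}
Let $\gamma=1-\sqrt{1-k}$. For $\Phi(\zeta)=(1-\gamma\zeta)^2$, we have $|\Phi'|/\sqrt\Phi=2\gamma$. Lemma \ref{lem:slow} gives banks with $\sigma/\omega=\delta/(\omega T)\ge(1-o(1))2\gamma/(\pi\ln R)$ on $[1,R]$.

Conversely, consider any network, with guaranteed rate $\alpha\le\Lambda/(\pi\ln R)$. Define
\[
D(\omega)=\alpha\int_\omega^RT(\nu)\,d\nu\qquad(1\le\omega\le R).
\]
Since $\alpha T(\nu)\le\delta(\nu)/\nu$ on the band, $D(1)\le\Lambda$. Fix $\epsilon\in(0,1)$, and choose $L>1$ such that
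\[
\Lambda/(1+L^2)\le\epsilon,\qquad P(2\arctan(1/L))\ge1-\epsilon.
\]
Given $\omega\in[1,R]$, choose $m\in[1-k,1]$ such that $\beta_v\le L\omega$ for $v<m$ and $\beta_v>L\omega$ for $v>m$. By \eqref{eq:tan}, $P(\theta_v(\omega))\ge1-\epsilon$ for $v>m$. Hence \eqref{eq:formulas} gives
\begin{equation}\label{eq:Tlower}
\omega T(\omega)\ge\pi(1-\epsilon)m^{-1/2}.
\end{equation}
We split the integral defining $D$ at $L^2\omega$. Using \eqref{eq:Sturm} below this point, and \eqref{eq:envelope} and \eqref{eq:tail} above it, we obtain
\[
D(\omega)\le\frac{2\pi\alpha\ln L}{\sqrt{1-k}}+\frac\Lambda{1+L^2}+\ln\frac1m\le2\epsilon+\ln\frac1m
\]
for all $R$ above a threshold that depends only on $k$ and $\epsilon$. Thus $m^{-1/2}\ge\exp(D(\omega)/2-\epsilon)$. Together with \eqref{eq:Tlower}, this yields
\[
\frac d{d\omega}\big[2\exp(-D/2)\big]=\alpha T\exp(-D/2)\ge\frac{\pi\alpha(1-\epsilon)\exp(-\epsilon)}\omega.
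\]
Integrating over $[1,R]$ gives
\[
\pi\alpha(1-\epsilon)\exp(-\epsilon)\ln R\le2\big(1-\exp(-\Lambda/2)\big)=2\gamma.
\]
Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Comparison with Linear Controllers}

We now bound the same performance measure for LTI controllers. The proof starts by rewriting robust pole placement as an omitted-value condition, an idea from the gain margin problem \cite{Tannenbaum}. We also use Markov's inequality \cite{Borwein}: the derivative of a real polynomial of degree at most $n$ is bounded on $[0,\rho]$ by $2n^2/\rho$ times the maximum modulus of the polynomial on that interval.

\begin{theorem}\label{thm:lin}
For the plants \eqref{eq:plant}, every $k\in(0,1)$ and all sufficiently large $R$,
\[
\frac{k(1-k)}5R^{-1/2}\le\alpha_{\rm lin}(R)\le CR^{-1/2}\ln R.
\]
The lower bound holds for a first-order lag. Consequently, $\alpha_1(R)/\alpha_{\rm lin}(R)\to0$ and $\alpha_2(R)/\alpha_{\rm lin}(R)\to\infty$ as $R\to\infty$.
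\end{theorem}

\begin{proof}
For $gK(s)=ka/(s+a)$, the characteristic polynomial is $s^3+as^2+\omega^2s+(1-k)a\omega^2$. Let $c=k(1-k)/5$ and $\mu=c\min\{a,\omega^2/a\}$. Replacing $s$ by $s-\mu$ gives $s^3+d_2s^2+d_1s+d_0$, where
\[
d_2=a-3\mu,\qquad d_1=\omega^2-2a\mu+3\mu^2,\qquad d_0=(1-k)a\omega^2-\mu(\omega^2-a\mu+\mu^2).
\]
These coefficients are positive, and $d_2d_1\ge(1-3c)(1-2c)a\omega^2>(1-k)a\omega^2\ge d_0$. The Routh--Hurwitz criterion gives $\sigma(\omega)\ge\mu$. The choice $a=\sqrt R$ proves the lower bound.

For the upper bound, suppose that $R^{-1/2}\le\alpha\le1$ and that all closed-loop poles satisfy $\Re[s]\le-\alpha\omega$ for every $\omega\in[1,R]$. It suffices to show that $\alpha=O(R^{-1/2}\ln R)$. Define
\[
M(s)=\frac1{1-gK(s)+s^2/R^2},\qquad b_\omega=\frac1{\omega^{-2}-R^{-2}}\quad(1\le\omega<R).
\]
The poles of $M$ are closed-loop poles for the plant $G_R$. Hence $M$ is analytic in $\Re[s]>-\alpha R$, and $M(0)=1/(1-k)$. If $s^2M(s)=-b_\omega$, then $s$ is a closed-loop pole for $G_\omega$. Considering all frequencies in $[\omega,R)$, we see that $s^2M(s)$ omits $(-\infty,-b_\omega]$ in the half-plane $\Re[s]>-\alpha\omega$. Therefore
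\[
f_\omega(s)=\big(1+s^2M(s)/b_\omega\big)^{1/2}
\]
is analytic with positive real part in that half-plane, and $f_\omega(0)=1$.

First take $\omega=R/2$, so that $b_\omega=R^2/3$, and put $\rho=\alpha R/8$. The half-plane contains the disk $|s|<4\rho$. The Schwarz lemma, applied to $(f_\omega-1)/(f_\omega+1)$, gives $|f_\omega|\le3$ for $|s|\le2\rho$. By the maximum principle, $|M|\le160/(3\alpha^2)\le54R$ on this smaller disk. Let $M_n$ be the Taylor polynomial of $M$ at zero of degree $n=\lceil\log_2(54R)\rceil$. Cauchy's estimates give
\begin{equation}\label{eq:Taylor}
|M(s)-M_n(s)|\le|s|/\rho\qquad(|s|\le\rho).
\end{equation}

Next take $\omega=1$, so that $1\le b_1\le2$. Let $B=\max_{[0,1]}|M|\ge1$. The function $f_1$ is positive on the positive real axis, and Harnack's inequality in the right half-plane gives $f_1(x)\le xf_1(1)$ for $x\ge1$. For these $x$,
\[
|M(x)|\le b_1\big(f_1(1)^2+1\big)=2b_1+M(1)\le5B.
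\]
Hence $|M_n|\le6B$ on $[0,\rho]$. Put $\eta=n^2/\rho$, which tends to zero because $\rho\ge\sqrt R/8$. Repeated use of Markov's inequality gives $|M_n^{(l)}(0)|\le6B(2\eta)^l$. With \eqref{eq:Taylor}, this yields
\[
|M(s)-M(0)|\le6B\big(\exp(4\eta)-1\big)+2/\rho=O(B\eta)\qquad(|s|\le2).
\]
For large $R$, it follows first that $B\le2M(0)$, and then that $M(s)=M(0)+O(\eta)$ for $|s|\le2$. By Rouch\'e's theorem, $s^2M(s)+b_1$ has a zero within $O(\eta)$ of the imaginary number $j\sqrt{(1-k)b_1}$. This zero is a closed-loop pole for $G_1$. Therefore $\alpha=O(\eta)=O((\ln R)^2/(\alpha R))$, which is the upper bound.

The two limits follow because Theorem \ref{thm:N} gives $\alpha_1(R)=\Theta(R^{-2/3})$ and $\alpha_2(R)=\Theta(R^{-1/3})$.
\end{proof}

\begin{remark}
Theorem \ref{thm:lin} concerns the decay of the whole closed-loop state, so slow real poles count. The ranking can change if only the resonant pole pair is counted. For a stable, strictly proper NI controller $K$, that pair has half-cycle decrement $-\frac\pi2g\Im[K(j\omega)]$ to first order in $g$. Bode's relation $-\int_0^\infty\Im[K(j\omega)]\,d\omega/\omega=\frac\pi2K(0)$ \cite{Bode} shows that this first-order term has area $\pi^2k/4$. For a HIGS network, the area is at most $\Lambda=k+O(k^2)$. On the other hand, the state of a HIGS network vanishes at every zero of $y$, so its slow elements leave no transient behind.
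\end{remark}

\section{ILLUSTRATIVE EXAMPLE: A MEMS NANOPOSITIONER}\label{sec:example}

The nanopositioner in \cite{Shi2022} is modelled by
\[
G(s)=\frac{5.493\times10^8}{s^2+541.6s+5.465\times10^8}
\]
and is controlled with $k_h=0.4939$. Its damping ratio is about $0.012$. We omit the damping term to obtain a plant of the form \eqref{eq:plant}, and the following figures refer to this idealization. We have $k\approx0.496$ and $\Lambda\approx0.686$.

Suppose that the vibration amplitude is to be reduced by a factor of $100$. By Theorem \ref{thm:waterbed}, every network with this DC gain has $\delta\le0.344$, so at least $14$ half cycles are needed. If the resonance frequency is known, Theorem \ref{thm:sharp} shows that a suitable cascade achieves the reduction in $14$ half cycles.

Now suppose that one network must serve devices with the same DC gain whose resonances range over two decades. The waterbed inequality gives a device with $\delta\le\Lambda/\ln100<0.15$. That device needs at least $31$ half cycles, whatever the size, feedforward structure and tuning of the network.

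\section{CONCLUSION}\label{sec:conclusion}

For an undamped mode, feedforward HIGS networks with nonnegative weights satisfy a sharp integral constraint on damping, which depends only on the DC loop gain. Long cascades are asymptotically optimal at a single frequency, and parallel banks are asymptotically optimal on wide bands. On sufficiently wide bands, two elements guarantee a faster relative decay rate than any LTI controller with the same DC gain, while one element does not.

The proofs use the absence of plant damping and the structure in Definition \ref{def:network}. They do not cover networks with linear filters, negative weights or internal feedback, such as the controllers of \cite{ShiIRC}. Sharp constraints for those networks, and for damped or multi-mode plants, are left open. We also do not know the exact logarithmic factor in Theorem \ref{thm:lin}.

\end{document}
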